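# Linear Convergence of Penalty Sequential Quadratic Programming under Quadratic Growth, with or without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a line search sequential quadratic programming (SQP) method with a nondifferentiable penalty function. It uses first derivatives and arbitrary uniformly positive definite, bounded matrices, scaled by the penalty parameter. The data are twice continuously differentiable, and the only assumption at the solution is that the larger of the objective gap and the constraint violation grows quadratically. No constraint qualification is imposed, and Lagrange multipliers need not exist. With a new penalty update, the iterates converge R-linearly if the initial penalty parameter is large enough and the starting point is close enough to the solution. For analytic data, every sequence that eventually stays in a fixed neighborhood of the solution converges to it R-linearly, even if the initial parameter is not large. The results extend to constraints given by convex semialgebraic sets, such as semidefinite constraints.

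**Keywords:** Linear Convergence, Nondifferentiable Penalty, Quadratic Growth, Fritz John Point.

## 1 Introduction

The assumptions under which SQP is known to converge linearly have been weakened in several steps. Anitescu [1] proved R-linear convergence of the $L^\infty$ penalty method under the Mangasarian–Fromovitz constraint qualification (MFCQ) and a second-order condition for every multiplier. In [2] the second-order condition is replaced by quadratic growth, and in [3] MFCQ is replaced by the existence of a multiplier. Drusvyatskiy and Lewis [12] obtain a linear rate for a fixed convex composite function from subregularity of its subdifferential. For continuous semialgebraic functions, that property follows from quadratic growth at an isolated minimizer [11]. Stabilized SQP converges superlinearly without a constraint qualification, but it uses second derivatives and is started near a multiplier [13, 15].

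Applied to a constrained problem, all of these results require a Lagrange multiplier. If there is none, no finite penalty parameter makes the solution stationary. This happens already for linear programs with complementarity constraints [19]. For such cases there are global convergence results [6, 8] and sublinear complexity bounds [16], and a linear rate has been exhibited on an example [14]. Dai, Liu, and Sun [9] point out the lack of results on rapid convergence to singular stationary points. We know of no earlier linear rate for a first-derivative SQP method under a growth condition alone.

This paper removes the assumption that a multiplier exists. We keep the subproblem of [1], scale its matrix by the penalty parameter, and change the update of that parameter. Under the growth condition (3) below, Theorem 3.5 gives local R-linear convergence for every sufficiently large initial parameter. For analytic data the parameter need not be large, provided that the iterates eventually stay near the solution. The algorithm does not need to know whether multipliers exist. Some modification of the method of [1] is necessary, because that method cannot converge R-linearly to a point without multipliers (Proposition 3.6).

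The analysis rests on a scaling property. If there is no multiplier and the objective has weight $\varepsilon$ in the penalty function, the minimum of that function lies below its value at the solution by an amount of order $\varepsilon^q$, for some $q\ge2$. We show that, at this scale, the penalty problems are uniformly well behaved as $\varepsilon\to0$ (Theorem 2.7). On average, a bounded number of SQP steps then suffices for each halving of $\varepsilon$.

Several ingredients are borrowed. The weight is placed on the objective as in [7]. Comparing predicted decrease with infeasibility is in the spirit of steering rules [8], and our tolerances follow the pattern of the universal restart sequence of [17]. Lemma 2.2 is a version of the Bochnak–Łojasiewicz inequality [4] that is uniform in the penalty parameter. Its proof uses curve selection, as in [11].

### 1.1 Background and Assumptions

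We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad P(x):=\omega(G(x))=0. \tag{1}$$

Here $f:R^n\to R$ and $G:R^n\to R^m$ are twice continuously differentiable, and $\omega:R^m\to[0,\infty)$ is convex, Lipschitz, and semialgebraic. The *nonlinear program* (NLP) with constraints $h(x)=0$, $g(x)\le0$ corresponds to

$$P(x)=\max_{i,j}\{0,|h_i(x)|,g_j(x)\}. \tag{2}$$

A constraint $G(x)\in\mathcal K$, with $\mathcal K$ nonempty, closed, convex, and semialgebraic, corresponds to $\omega=\operatorname{dist}(\cdot,\mathcal K)$.

A feasible point $x^*$ satisfies the *quadratic growth condition* if, for some $\sigma\in(0,1]$ and all $x$ near $x^*$,

$$\max\{f(x)-f(x^*),\,P(x)\}\ge\sigma\|x-x^*\|^2. \tag{3}$$

The assumptions of [1] imply (3), by [1, Corollary 2.4].

For the NLP, (3) also follows from the Fritz John second-order sufficient condition [5]. This requires that for each critical direction $w\neq0$, some Fritz John multiplier, possibly with zero weight on $f$, gives a Lagrangian $\mathcal L$ with $w^T\nabla_{xx}\mathcal L(x^*)w>0$. Indeed, if (3) fails, its left-hand side is $o(\|x-x^*\|^2)$ along a sequence approaching $x^*$ from some direction $w$. That direction is critical, and Taylor's theorem gives $w^T\nabla_{xx}\mathcal L(x^*)w\le0$ for every Fritz John multiplier.

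For a penalty parameter $c=1/\varepsilon$, we write the penalty function $\phi=f+cP$ in the scaled form

$$\psi_\varepsilon=\varepsilon f+P,$$

with the convex model

$$Q_\varepsilon(x,d)=\varepsilon\big(f(x)+\nabla f(x)^Td\big)+\omega\big(G(x)+G'(x)d\big).$$

A point $x$ is *stationary* for $\psi_\varepsilon$ if $d=0$ minimizes $Q_\varepsilon(x,\cdot)$. A feasible point *has a multiplier* if it is stationary for $\psi_\varepsilon$ for some $\varepsilon\in(0,1]$. For the NLP, this is equivalent to the Karush–Kuhn–Tucker conditions.

The *error bound* holds at a feasible point if, near that point, the distance to the feasible set is $O(P(x))$. For the NLP, MFCQ implies the error bound [18].

Fix $0<\gamma_0\le\Gamma_0$, and let $\mathcal H$ be the set of symmetric matrices with eigenvalues in $[\gamma_0,\Gamma_0]$. For $H\in\mathcal H$, the *predicted decrease* is

$$\Delta=\Delta_\varepsilon(x,H)=\psi_\varepsilon(x)-\min_d\big\{Q_\varepsilon(x,d)+\tfrac12d^THd\big\}, \tag{4}$$

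and the search direction $d$ is the minimizer in (4). In the case (2), this subproblem is the quadratic program of [1] with matrix $cH$.

The next iterate is $x+\alpha d$. For a fixed $s>0$, we allow two stepsize rules.

- *Limited minimization rule.* The stepsize minimizes $\psi_\varepsilon(x+\alpha d)$ over $[0,s]$.
- *Armijo rule.* For fixed $\tau\in(0,1)$ and $\vartheta\in(0,\frac12)$, the stepsize is the first of $s,\tau s,\tau^2s,\dots$ with $\psi_\varepsilon(x+\alpha d)\le\psi_\varepsilon(x)-\vartheta\alpha\Delta$.

It remains to define the *penalty update*. The iterations are grouped into *stages* $j=1,2,\dots$, during which $c_k=1/\varepsilon_k$ is constant. We take $c_0\ge2$ and maintain a number $N$, initially $c_0^2$. Let $2^{\nu(j)}$ be the largest power of 2 dividing $j$. At an iteration $k$ of stage $j$, put

$$M=N+\nu(j),\qquad T_k=\frac{\min\{P(x^k),\varepsilon_k^2\}}{M},\qquad W_k=\sum_i\big(1+c_i\|d^i\|\big), \tag{5}$$

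where the sum runs over the iterations $i\le k$ of the current stage. After the step to $x^{k+1}$, the stage ends if one of the following holds.

- **(F)** *Fast ending:* $W_k\le M^2$ and $\Delta_k<T_k$.
- **(S)** *Slow ending:* $W_k>M^2$ and $\Delta_k<\varepsilon_kT_k$.

In both cases $c_{k+1}=2c_k$, and in case (S) we also increase $N$ by one. If neither holds, $c_{k+1}=c_k$.

Thus a slow stage tightens all later tolerances. The term $\nu(j)$ makes the test stricter from time to time, at a bounded average cost.

## 2 Properties of the Nondifferentiable Penalty Function under Quadratic Growth

We begin with standard estimates, which do not need (3).

**Lemma 2.1** *Let $X$ be compact and convex. There exist $L\ge1$ and $\beta>0$ such that, for all $x,y\in X$, $\varepsilon,t\in[0,1]$, and $H\in\mathcal H$, the quantities $d$, $\Delta$, $\alpha$ computed at $x$ satisfy*

a) $\frac{\gamma_0}2\|d\|^2\le\Delta\le P(x)+L\varepsilon^2$,

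b) $\psi_\varepsilon(x)-\Delta\le\psi_\varepsilon(y)+L\|y-x\|^2$,

c) $u((1-t)x+ty)\le(1-t)u(x)+tu(y)+Lt\|x-y\|^2$ *for $u=f$ and $u=P$,*

d) $\psi_\varepsilon(x+\alpha d)\le\psi_\varepsilon(x)-\beta\Delta$.

**Proof** Strong convexity of the subproblem gives $\Delta\ge\frac12d^THd$. Since $\omega\ge0$, we also have $\Delta\le P(x)+\varepsilon^2\|\nabla f(x)\|^2/(2\gamma_0)$. This proves part a and shows that $d$ is bounded.

Take a ball containing $X$ and all the points $x+d$. Since $\omega$ is Lipschitz, Taylor's theorem gives $L_0>0$ such that, on this ball,

$$|\psi_\varepsilon(y)-Q_\varepsilon(x,y-x)|\le L_0\|y-x\|^2. \tag{6}$$

Part b follows by inserting $y-x$ in (4).

For part c, let $z=(1-t)x+ty$. By convexity, $P(z)\le(1-t)Q_0(z,x-z)+tQ_0(z,y-z)$, and we apply (6). The same argument works for $f$ and its linearization.

Finally, for $0\le\alpha\le\bar\alpha=\min\{1,\gamma_0/(4L_0)\}$, convexity, (6), and part a give

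$$\psi_\varepsilon(x+\alpha d)\le\psi_\varepsilon(x)-\alpha\Delta+L_0\alpha^2\|d\|^2\le\psi_\varepsilon(x)-\tfrac12\alpha\Delta .$$

Hence both stepsize rules satisfy part d with $\beta=\vartheta\min\{s,\tau\bar\alpha\}$. □

By (6) and convexity of the model, every local minimizer of $\psi_\varepsilon$ is stationary.

For the rest of this section we assume (3) and normalize $x^*=0$, $f(x^*)=0$. Let $\tilde f,\tilde G$ be the second-order Taylor polynomials of $f,G$ at $0$, and put $\tilde P=\omega\circ\tilde G$ and $\tilde\psi_\varepsilon=\varepsilon\tilde f+\tilde P$. Then

$$e(\rho):=\max_{\|z\|\le\rho}\big(|f(z)-\tilde f(z)|+|P(z)-\tilde P(z)|\big)=o(\rho^2).$$

Fix a closed ball $B$ centered at $0$ on which (3) holds and $e(\|x\|)\le\frac\sigma2\|x\|^2$. Take $L,\beta$ from Lemma 2.1 with $X=B$, and enlarge $L$ so that $|f(x)|\le L\|x\|$ on $B$. All estimates below are uniform in $H\in\mathcal H$. We often use the identities

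$$\psi_{\mu\varepsilon}=\mu\psi_\varepsilon+(1-\mu)P,\qquad P=2\psi_\varepsilon-\psi_{2\varepsilon}. \tag{7}$$

We also need some facts about globally subanalytic sets and functions, called *definable* below [10]. This class contains the semialgebraic functions and the restrictions of analytic functions to closed balls. It is closed under Boolean operations and projections. A definable subset of $R$ is a finite union of points and intervals, and a definable family of nonempty sets has a definable selection. Finally, by its Puiseux expansion, a definable function $a(\rho)$ either vanishes for small $\rho>0$, or is continuously differentiable there and satisfies

$$a(\rho)=C\rho^p(1+o(1)),\qquad \rho a'(\rho)=C\rho^p(p+o(1)), \tag{8}$$

with $C\ne0$ and $p$ rational.

The next lemma uses only $f(0)=P(0)=0$, and not (3).

**Lemma 2.2** *Let $f$ and $G$ be analytic near $0$. There exists $r>0$ with the following property. If $\|x\|\le r$, $\varepsilon\in(0,1]$, $t\in(0,\frac12]$, and $\psi_\varepsilon(x)\ge P(x)/4$, then some $y$ satisfies*

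$$\|y\|\le\|x\|,\qquad\|y-x\|\le2t\|x\|,\qquad\psi_\varepsilon(y)\le(1-t/2)\psi_\varepsilon(x). \tag{9}$$

**Proof** For $x=0$ take $y=0$. With $x$ restricted to a small closed ball, the triples $(x,\varepsilon,t)$ that satisfy the hypotheses but admit no $y$ form a definable set. If the lemma is false, we can therefore select such a triple $(x(\rho),\varepsilon(\rho),t(\rho))$ definably for every small $\rho>0$, with $\|x(\rho)\|=\rho$. Write $\varepsilon=\varepsilon(\rho)$, $t=t(\rho)$, and $\hat\rho=(1-t)\rho$. We show that $y=x(\hat\rho)$ satisfies (9) for small $\rho$, which is a contradiction.

By (8), $x'(\rho)$ and $x(\rho)/\rho$ tend to the same unit vector. This gives the first two inequalities of (9).

Next, let $a(\rho)\ge0$ be definable and $O(\rho)$. Then $a$ vanishes near $0$ or has exponent $p\ge1$ in (8). In either case $\rho a'\ge\frac34a$ for small $\rho$, so

$$a(\hat\rho)\le(1-t)^{3/4}a(\rho)\le(1-\tfrac34t)\,a(\rho). \tag{10}$$

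If $f(x(\rho))\ge0$ for small $\rho$, the last inequality of (9) follows by applying (10) to $f(x(\cdot))$ and $P(x(\cdot))$.

Otherwise $f(x(\rho))<0$ for small $\rho$, and the hypothesis forces $P(x(\rho))>0$. The negative function $Z(\rho)=f(x(\rho))/P(x(\rho))$ is definable, and $1+\varepsilon Z(\rho)\ge\frac14$. If its exponent in (8) is negative, $Z$ is increasing. If not, $\rho Z'(\rho)\to0$. In both cases $Z(\hat\rho)\le Z(\rho)+t/16$ for small $\rho$, and so

$$1+\varepsilon Z(\hat\rho)\le(1+t/4)(1+\varepsilon Z(\rho)).$$

Applying (10) to $P(x(\cdot))$, we obtain

$$\psi_\varepsilon(y)=P(y)\big(1+\varepsilon Z(\hat\rho)\big)\le(1-\tfrac34t)(1+\tfrac14t)\psi_\varepsilon(x(\rho))\le(1-\tfrac t2)\psi_\varepsilon(x(\rho)).\qquad\square$$

**Theorem 2.3** *Let $\kappa=1/(128L)$. For every $\delta\in(0,1]$ there exists $r(\delta)>0$, at most the radius of $B$, such that for all $\varepsilon\in(0,1]$ and $\|x\|\le r(\delta)$,*

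$$\psi_\varepsilon(x)\ge\max\{P(x)/2,\ \delta\|x\|^2\}\quad\Longrightarrow\quad\Delta_\varepsilon(x,H)\ge\kappa\delta\,\psi_\varepsilon(x).$$

*If $f$ and $G$ are analytic near $0$, then $r(\delta)$ can be chosen independent of $\delta$.*

**Proof** Write $\psi=\psi_\varepsilon(x)$ and take $t=\delta/(16L)$, so that $4Lt^2\|x\|^2\le t\psi/4$. In the analytic case, Lemma 2.2 and Lemma 2.1b give

$$\Delta\ge t\psi/2-4Lt^2\|x\|^2\ge t\psi/4.$$

In the general case, we apply Lemma 2.2 to $\tilde f,\tilde G$. Choose $r(\delta)$ below the radius it provides, and so small that $e:=e(\|x\|)\le t\delta\|x\|^2/16$. Then $e\le t\psi/16$, and

$$4\tilde\psi_\varepsilon(x)\ge4\psi-4e\ge2\psi+e\ge\tilde P(x).$$

Hence there is a $y$ satisfying (9) for $\tilde\psi_\varepsilon$, and $\psi_\varepsilon(y)\le(1-t/2)\psi+2e$. Lemma 2.1b gives $\Delta\ge t\psi/4-2e\ge t\psi/8=\kappa\delta\psi$. □

**Corollary 2.4** *Let $x\in B$, $\varepsilon\in(0,1]$, $\kappa_1=\kappa\sigma/2$, and $r_\varepsilon=r(\varepsilon\sigma/2)$.*

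a) *If $\psi_\varepsilon(x)\ge P(x)/2$, then $\psi_\varepsilon(x)\ge\frac{\varepsilon\sigma}2\|x\|^2$. If also $\|x\|\le r_\varepsilon$, then $\Delta_\varepsilon(x,H)\ge\kappa_1\varepsilon\psi_\varepsilon(x)$.*

b) *If $\psi_\varepsilon(x)<P(x)/2$, then $\sigma\|x\|^2\le P(x)<-2\varepsilon f(x)$ and $\|x\|\le2L\varepsilon/\sigma$.*

**Proof** In part a, $\psi_\varepsilon(x)\ge\max\{\varepsilon f(x),P(x)/2\}\ge\frac{\varepsilon\sigma}2\|x\|^2$ by (3), and Theorem 2.3 applies. In part b, the hypothesis reads $P(x)<-2\varepsilon f(x)$. Thus $f(x)<0$, and the claims follow from (3) and $|f(x)|\le L\|x\|$. □

We measure the failure of exactness of the penalty function by

$$v(\varepsilon)=-\min_{x\in B}\psi_\varepsilon(x)\ge0,$$

and we denote a minimizer by $y_\varepsilon$.

**Lemma 2.5** a) *If $x^*$ has a multiplier, then $\psi_\varepsilon\ge P/2$ on $B$ for all small $\varepsilon>0$.*

b) *If $x^*$ has no multiplier, there exist $q\ge2$ and $a_1,a_2,a_3>0$ such that, for all small $\varepsilon>0$,*

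$$a_1\varepsilon^q\le v(\varepsilon)\le a_2\varepsilon^q,\qquad f(y_\varepsilon)\le-a_1\varepsilon^{q-1},\qquad\max\{P(y_\varepsilon),\|y_\varepsilon\|^2\}\le a_3\varepsilon^q. \tag{11}$$

**Proof** a) Let $0$ be stationary for $\psi_{\varepsilon_*}$. Lemma 2.1b at $0$ gives $\psi_{\varepsilon_*}(x)\ge-L\|x\|^2$ on $B$. If $\psi_\varepsilon(x)<P(x)/2$, Corollary 2.4b then yields

$$P(x)<-2\varepsilon f(x)\le\frac{2\varepsilon}{\varepsilon_*}\Big(1+\frac L\sigma\Big)P(x),$$

which is impossible for small $\varepsilon$.

b) Since $0$ is not stationary, $v(\varepsilon)>0$ for all $\varepsilon\in(0,1]$. Corollary 2.4b therefore applies to $y_\varepsilon$. It gives $\sigma\|y_\varepsilon\|^2\le P(y_\varepsilon)$ and $v(\varepsilon)\le-\varepsilon f(y_\varepsilon)=O(\varepsilon^2)$.

Let $\tilde v(\varepsilon)=-\min_B\tilde\psi_\varepsilon$. For $\varepsilon\le\frac12$, the choice of $B$ and (7) give

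$$\tilde\psi_{2\varepsilon}(y_\varepsilon)\le\psi_{2\varepsilon}(y_\varepsilon)+\tfrac\sigma2\|y_\varepsilon\|^2\le\psi_{2\varepsilon}(y_\varepsilon)+P(y_\varepsilon)=-2v(\varepsilon).$$

Thus $\tilde v(2\varepsilon)\ge2v(\varepsilon)>0$.

On $B$ we have $\max\{\tilde f,\tilde P\}\ge\frac\sigma2\|x\|^2$. A minimizer $y$ of $\tilde\psi_\varepsilon$ has $\tilde f(y)<0$, and hence $\tilde P(y)\ge\frac\sigma2\|y\|^2$. The preceding calculation can therefore be repeated with the two problems interchanged. We conclude that

$$2\tilde v(\varepsilon/2)\le v(\varepsilon)\le\tfrac12\tilde v(2\varepsilon).$$

The function $\tilde v$ is positive and semialgebraic, so (8) gives the bounds on $v$ in (11). We have $q\ge2$ because $v(\varepsilon)=O(\varepsilon^2)$. The other bounds follow from $\varepsilon f(y_\varepsilon)\le-v(\varepsilon)$ and from $\sigma\|y_\varepsilon\|^2\le P(y_\varepsilon)\le v(2\varepsilon)$, where the last inequality uses (7). □

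When there is no multiplier, we fix $A=\max\{1,2\cdot8^qa_2\}$ and define the following neighborhood of $x^*$:

$$\Omega_\varepsilon=\{x\in B:\psi_\varepsilon(x)\le A\varepsilon^q\}.$$

Direct use of (3) gives only $\|x\|^2=O(\varepsilon^{q-1})$ on this set. The next lemma gains the missing factor $\varepsilon$. It does so by combining $x$ with a point where $f$ is negative.

**Lemma 2.6** *If $x^*$ has no multiplier, there exists $K$ such that $P(x)\le K\varepsilon^q$ and $\|x\|^2\le K\varepsilon^q$ for all small $\varepsilon>0$ and all $x\in\Omega_\varepsilon$.*

**Proof** By (7), $P(x)\le2A\varepsilon^q+v(2\varepsilon)=O(\varepsilon^q)$. Also $f(x)\le A\varepsilon^{q-1}$.

Put $t=\sigma/(32L)$, and fix $\lambda\ge1$ with $ta_1\lambda^{q-1}\ge A$. Let $y=y_{\lambda\varepsilon}$ and $z=(1-t)x+ty$. By (11), $(1-t)f(x)+tf(y)\le0$. Hence (3) and Lemma 2.1c give

$$\sigma\|z\|^2\le\max\{f(z),P(z)\}\le P(x)+P(y)+\tfrac\sigma{16}\big(\|x\|^2+\|y\|^2\big).$$

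On the other hand, $\|z\|^2\ge\frac18\|x\|^2-\|y\|^2$. Since $P(x)$, $P(y)$, and $\|y\|^2$ are all $O(\varepsilon^q)$, so is $\|x\|^2$. □

We can now describe the nearly stationary points of $\psi_\varepsilon$ in $\Omega_\varepsilon$, with a constant that does not deteriorate as $\varepsilon\to0$.

**Theorem 2.7** *If $x^*$ has no multiplier, there exists $b\in(0,1]$ such that, for all small $\varepsilon>0$, $x\in\Omega_\varepsilon$, and $H\in\mathcal H$,*

$$\Delta_\varepsilon(x,H)<b\varepsilon^q\quad\Longrightarrow\quad\psi_\varepsilon(x)<P(x)/2\ \text{ and }\ P(x)\ge b\varepsilon^q .$$

**Proof** Fix $\mu_0\in(0,1)$ with $4La_3\mu_0\le a_1$, and put $b_1=a_1\mu_0^{q-1}/2$. By (7) and (11), the point $y=y_{\mu_0\varepsilon}$ satisfies

$$\psi_\varepsilon(y)\le\psi_{\mu_0\varepsilon}(y)/\mu_0\le-2b_1\varepsilon^q,\qquad2L\|y\|^2\le b_1\varepsilon^q.$$

Lemma 2.1b therefore gives, for $x\in B$ and small $\varepsilon$,

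$$\psi_\varepsilon(x)+b_1\varepsilon^q\le\Delta+2L\|x\|^2. \tag{12}$$

Suppose that the theorem is false. Then there is a sequence of triples $(\varepsilon,x,H)$ with $\varepsilon\to0$, $x\in\Omega_\varepsilon$, and $\Delta=o(\varepsilon^q)$, along which one of the following cases holds.

*Case 1: $\psi_\varepsilon(x)\ge P(x)/2$.* Suppose that $\psi_\varepsilon(x)/\varepsilon^q$ is bounded away from zero on a subsequence. On that subsequence Lemma 2.6 gives $x\to0$ and $\psi_\varepsilon(x)\ge\delta\|x\|^2$ for a fixed $\delta\in(0,1]$. Theorem 2.3 then contradicts $\Delta=o(\varepsilon^q)$.

Thus $\psi_\varepsilon(x)$ and $P(x)$ are both $o(\varepsilon^q)$. By (7), for each fixed $\mu\in(0,1)$ we eventually have $x\in\Omega_{\mu\varepsilon}$, and hence $\|x\|^2\le K\mu^q\varepsilon^q$. Therefore $\|x\|^2=o(\varepsilon^q)$, which contradicts (12).

*Case 2: $\psi_\varepsilon(x)<P(x)/2$ and $P(x)=o(\varepsilon^q)$.* Corollary 2.4b gives $\|x\|^2=o(\varepsilon^q)$. By (12), $\psi_\varepsilon(x)\le-b_1\varepsilon^q+o(\varepsilon^q)$. For each fixed $\mu\in(0,1)$, (7) and (11) give

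$$-a_2\mu^q\varepsilon^q\le\psi_{\mu\varepsilon}(x)\le-\mu b_1\varepsilon^q+o(\varepsilon^q).$$

Hence $b_1\le a_2\mu^{q-1}$ for every $\mu\in(0,1)$, which is impossible. □

## 3 Linear Convergence of the SQP with an Adaptive Penalty Parameter

In this section $x^k$ is generated by the steps and the update of Section 1.1. Whenever (3) is assumed, we keep the normalization and the constants of Section 2.

### 3.1 Outline of the Proof

**Step 1** If there are infinitely many stages and only finitely many slow endings, the iterates converge R-linearly to some point.

**Step 2** If there is a last stage and $x^*$ is an accumulation point, the penalty function converges Q-linearly. As in [1], we bound its excess over the optimal value by a multiple of the decrease in one step.

**Step 3** Suppose that $x^*$ has no multiplier, $\varepsilon$ is small, and $N$ is large. Then a stage that starts in $\Omega_\varepsilon$ has a fast ending, and the next stage starts in $\Omega_{\varepsilon/2}$. Thus Step 1 applies, and the limit is $x^*$.

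### 3.2 Proof of the Technical Results

**Lemma 3.1** *Suppose that there are infinitely many stages, and that all but finitely many end by (F). Then $x^k$ converges R-linearly, and $\varepsilon_k\to0$ R-linearly.*

**Proof** The number $N$ is eventually constant. For large $j$, stage $j$ ends with $W_k\le(N+\nu(j))^2$, so it has at most that many iterations. Since

$$\sum_{i\le j}\nu(i)^2\le j\sum_{l\ge1}l^22^{-l}=6j,$$

there is a constant $C$ such that $k\le Cj$ whenever iteration $k$ belongs to stage $j$. In that stage, $\varepsilon_k\le2^{-j}\le2^{-k/C}$.

For large $j$, the total length of the steps of stage $j$ is at most $s2^{-j}(N+\log_2j)^2=O((2/3)^j)$. Hence $x^k$ has a limit $\bar x$, and $\|x^k-\bar x\|=O((2/3)^{k/C})$. □

If there is a last stage, neither (F) nor (S) holds during it. With the final values of $\varepsilon$ and $M$, its iterations satisfy

$$\Delta_k\ge\eta\min\{P(x^k),\varepsilon^2\},\qquad\eta=\varepsilon/M. \tag{13}$$

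**Lemma 3.2** *Assume (3). If there is a last stage and $x^*$ is an accumulation point of $x^k$, then $\psi_\varepsilon(x^k)\to0$ Q-linearly and $x^k\to x^*$ R-linearly.*

**Proof** In the last stage $\psi_\varepsilon(x^k)$ is nonincreasing, so it decreases to $\psi_\varepsilon(0)=0$. Choose $r\in(0,r_\varepsilon]$ such that $P(x)\le\varepsilon^2$ for $\|x\|\le r$. Consider an iterate of the last stage with $\|x^k\|\le r$. Lemma 2.1d gives $\beta\Delta_k\le\psi_\varepsilon(x^k)$. We claim that

$$\Delta_k\ge a\psi_\varepsilon(x^k),\qquad\psi_\varepsilon(x^k)\ge a\|x^k\|^2, \tag{14}$$

with $a\in(0,1/\beta)$ independent of $k$.

If $\psi_\varepsilon(x^k)\ge P(x^k)/2$, this is Corollary 2.4a. Otherwise, (13) and Corollary 2.4b give

$$\Delta_k\ge\eta P(x^k)\ge2\eta\psi_\varepsilon(x^k),\qquad\sigma\|x^k\|^2\le P(x^k)\le\psi_\varepsilon(x^k)/(\beta\eta),$$

which proves the claim.

By (14) and Lemma 2.1a, $\|x^{k+1}\|\le\|x^k\|+s\|d^k\|\le C\psi_\varepsilon(x^k)^{1/2}$ for a constant $C$. The right-hand side is below $r$ for large $k$. Since $0$ is an accumulation point, induction shows that $\|x^k\|\le r$ for all large $k$. Then $\psi_\varepsilon(x^{k+1})\le(1-\beta a)\psi_\varepsilon(x^k)$, and the second inequality of (14) completes the proof. □

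**Lemma 3.3** *Assume (3), and suppose that $x^*$ has no multiplier. There exist $\bar\varepsilon>0$ and $\bar N$ such that the following hold for $0<\varepsilon\le\bar\varepsilon$.*

a) *If $x,x^+\in B$ and $\psi_\varepsilon(x^+)\le\psi_\varepsilon(x)<P(x)/2$, then $x^+\in\Omega_{\varepsilon/2}$.*

b) *If a stage with parameters $\varepsilon$ and $N\ge\bar N$ starts in $\Omega_\varepsilon$, then this stage and all later ones end by (F), and $x^k\to x^*$.*

**Proof** a) By (7), $\psi_{2\varepsilon}(x)<0$, so $P(x)=2\psi_{2\varepsilon}(x)-\psi_{4\varepsilon}(x)\le v(4\varepsilon)$. Therefore, for small $\varepsilon$,

$$\psi_{\varepsilon/2}(x^+)=\tfrac32\psi_\varepsilon(x^+)-\tfrac12\psi_{2\varepsilon}(x^+)\le\tfrac34v(4\varepsilon)+\tfrac12v(2\varepsilon)\le2a_2(4\varepsilon)^q\le A(\varepsilon/2)^q.$$

b) Let $x^k\in\Omega_\varepsilon$. Since $q\ge2$, Lemmas 2.1a and 2.6 give $\|d^k\|\le D\varepsilon$, where $D^2=2(K+L)/\gamma_0$. For small $\bar\varepsilon$, it follows that $x^{k+1}\in B$, and then $x^{k+1}\in\Omega_\varepsilon$ by descent. Thus the stage stays in $\Omega_\varepsilon$, and each iteration adds at most $1+D$ to $W_k$. Put

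$$C_1=\frac{A+a_2}{\beta b},\qquad\bar N=\max\{(C_1+1)(1+D),\ K/b\}.$$

On $\Omega_\varepsilon$, the values of $\psi_\varepsilon$ lie in $[-a_2\varepsilon^q,A\varepsilon^q]$. By Lemma 2.1d, at most $C_1M$ iterations of the stage have $\Delta_k\ge b\varepsilon^q/M$. At any other iteration, Theorem 2.7 gives $\min\{P(x^k),\varepsilon^2\}\ge b\varepsilon^q$, and hence $\Delta_k<T_k$.

During the first $\lfloor C_1M\rfloor+1$ iterations of the stage we have $W_k\le(C_1+1)(1+D)M\le M^2$. So (S) cannot occur at any of them, and (F) occurs at one of them.

At that iteration, $\Delta_k<P(x^k)/M\le K\varepsilon^q/M\le b\varepsilon^q$. Theorem 2.7 gives $\psi_\varepsilon(x^k)<P(x^k)/2$. By part a, the next stage starts in $\Omega_{\varepsilon/2}$, with the same $N$. The conclusion follows by induction and Lemma 2.6. □

### 3.3 The Penalty Algorithm and the Linear Convergence Theorem

The complete algorithm is as follows.

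1. Choose $x^0$ and $c_0\ge2$. Set $N=c_0^2$, $j=1$, and $k=0$.
2. Choose any $H^k\in\mathcal H$. Compute $d^k$ and $\Delta_k$ from (4) with $\varepsilon_k=1/c_k$.
3. Find $\alpha_k$ by the limited minimization or Armijo rule, and set $x^{k+1}=x^k+\alpha_kd^k$.
4. Evaluate (5). If (F) or (S) holds, set $c_{k+1}=2c_k$ and increase $j$ by one. In case (S), also increase $N$ by one. If neither holds, set $c_{k+1}=c_k$.
5. Increase $k$ by one and return to Step 2.

We first record its global behavior, for which (3) is not needed.

**Theorem 3.4** *Suppose that the sequence $x^k$ is bounded.*

a) *If $c_k$ is bounded, every accumulation point is feasible and has a multiplier.*

b) *If $c_k\to\infty$, let $\bar x$ be an accumulation point of the iterates at which (F) or (S) holds. Then $\bar x$ is either an infeasible stationary point of $P$, or a feasible point at which the error bound fails.*

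For the NLP, a feasible point in part b violates MFCQ and is therefore a Fritz John point.

**Proof** Let $\underline f=\inf_kf(x^k)$ and $V_k=\varepsilon_k(f(x^k)-\underline f)+P(x^k)\ge0$. Since $\varepsilon_k$ is nonincreasing, Lemma 2.1d gives $V_{k+1}\le V_k-\beta\Delta_k$. Hence $\Delta_k\to0$.

Let $\varepsilon_\infty=\lim\varepsilon_k$. Passing to the limit in (4), we find that every accumulation point $\bar x$ satisfies

$$Q_{\varepsilon_\infty}(\bar x,d)+\tfrac{\Gamma_0}2\|d\|^2\ge Q_{\varepsilon_\infty}(\bar x,0)\quad\text{for all }d.$$

By convexity, $\bar x$ is stationary for $\psi_{\varepsilon_\infty}$. In case a, (13) also gives $P(x^k)\to0$, which proves that part.

In case b, $\psi_{\varepsilon_\infty}=P$. Suppose that $\bar x$ is feasible and that the error bound holds there. Along the subsequence converging to $\bar x$, apply Lemma 2.1b with $y$ a feasible point nearest to $x^k$. This gives

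$$\Delta_k\ge P(x^k)\big(1-O(\varepsilon_k)-O(P(x^k))\big).$$

But (F) and (S) both imply $0\le\Delta_k<P(x^k)/4$, a contradiction. □

The following theorem is our main result.

**Theorem 3.5** *Let $f$ and $G$ be twice continuously differentiable, and let $x^*$ be a feasible point satisfying (3). The following statements hold for every choice of the matrices $H^k\in\mathcal H$, and the threshold and neighborhoods in them do not depend on that choice.*

a) *There exists $\bar c$ such that, for each $c_0\ge\bar c$, there is a neighborhood of $x^*$ from every point of which $x^k\to x^*$ R-linearly. If $x^*$ has a multiplier, these sequences have $c_k=c_0$ for all $k$. If it has none, $1/c_k\to0$ R-linearly.*

b) *Let $c_0\ge2$ be arbitrary. If $c_k$ is bounded and $x^*$ is an accumulation point, then $x^k\to x^*$ R-linearly and $\phi(x^k)\to\phi(x^*)$ Q-linearly, where $\phi=f+cP$ and $c$ is the final parameter. In particular, this holds if $x^k\to x^*$ and the error bound holds at $x^*$.*

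c) *If $f$ and $G$ are analytic near $x^*$, there is a neighborhood $U$ of $x^*$, independent of $c_0\ge2$, such that every generated sequence with all but finitely many terms in $U$ converges R-linearly to $x^*$.*

**Proof** a) If $x^*$ has no multiplier, take $\bar c=\max\{2,1/\bar\varepsilon,\bar N^{1/2}\}$ and the neighborhood $\Omega_{1/c_0}$. The claim follows from Lemmas 3.3b and 3.1.

Now suppose that $x^*$ has a multiplier, and let $r_B$ be the radius of $B$. By Lemmas 2.5a and 2.1a, we can choose $\bar c\ge2$ so that the following hold whenever $\varepsilon=1/c_0\le1/\bar c$:

- $\psi_\varepsilon\ge P/2$ on $B$;
- $\varepsilon\le\kappa_1/2$;
- every step from a point $x\in B$ with $P(x)\le\varepsilon^2$ has length at most $r_B/2$.

Choose $0<r\le\min\{r_\varepsilon,r_B/2\}$ such that $P(x)\le\varepsilon^2$ for $\|x\|\le r$, and put

$$\mathcal V=\{x\in B:\psi_\varepsilon(x)\le\varepsilon\sigma r^2/2\}.$$

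By Corollary 2.4a, this neighborhood of $x^*$ lies in the ball of radius $r$. A step from $\mathcal V$ therefore stays in $B$, and by descent it stays in $\mathcal V$. Since $M\ge c_0^2$, Corollary 2.4a also gives, for $x^k\in\mathcal V$,

$$\Delta_k\ge\kappa_1\varepsilon\psi_\varepsilon(x^k)\ge\varepsilon^2P(x^k)\ge P(x^k)/M\ge T_k .$$

Hence, if $x^0\in\mathcal V$, the first stage never ends and $\psi_\varepsilon(x^{k+1})\le(1-\beta\kappa_1\varepsilon)\psi_\varepsilon(x^k)$. R-linear convergence follows from $\psi_\varepsilon(x^k)\ge\frac{\varepsilon\sigma}2\|x^k\|^2$.

b) The first assertion is Lemma 3.2. If $x^k\to x^*$ and the error bound holds there, Theorem 3.4b shows that $c_k$ is bounded.

c) By Theorem 2.3, the radius $r_\varepsilon$ can be taken independent of $\varepsilon$. Let $U\subset B$ be the closed ball of that radius. By Corollary 2.4a, for all $x\in U$ and $\varepsilon\in(0,1]$,

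$$\psi_\varepsilon(x)\ge P(x)/2\quad\Longrightarrow\quad\Delta_\varepsilon(x,H)\ge\tfrac{\kappa_1}2\max\{\varepsilon P(x),\ \sigma\varepsilon^2\|x\|^2\}. \tag{15}$$

Let $x^k\in U$ for all large $k$. There are three cases.

*Finitely many stages.* By Theorem 3.4a and its proof, an accumulation point $\bar x\in U$ is feasible and has $\Delta_\varepsilon(\bar x,H)=0$ for the final $\varepsilon$. By (3), $\psi_\varepsilon(\bar x)\ge0=P(\bar x)/2$. Then (15) gives $\bar x=0$, and Lemma 3.2 applies.

*Infinitely many stages, finitely many slow endings.* By Lemma 3.1, $x^k$ converges R-linearly to some $\bar x$. Suppose that $\bar x\ne0$. Since $\varepsilon_k\to0$, Corollary 2.4b shows that $\psi_{\varepsilon_k}(x^k)\ge P(x^k)/2$ for large $k$. By (15), $\Delta_k/\varepsilon_k^2$ is then bounded away from zero. But $\Delta_k/\varepsilon_k^2<1/l$ at the end of stage $j=2^l$. Hence $\bar x=0$.

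*Infinitely many slow endings.* Here $N\to\infty$ and $\varepsilon_k\to0$. At every sufficiently late slow ending,

$$\Delta_k<\varepsilon_kP(x^k)/M\le\tfrac{\kappa_1}2\varepsilon_kP(x^k),$$

so (15) forces $\psi_{\varepsilon_k}(x^k)<P(x^k)/2$. By Lemma 2.5a, $x^*$ has no multiplier. Take such an ending with $\varepsilon_k\le\bar\varepsilon$ and $N\ge\bar N$. By Lemma 3.3a, the next stage starts in $\Omega_{\varepsilon_k/2}$. By Lemma 3.3b, no further slow ending occurs. This case is therefore impossible. □

**Note** The assumptions of [1] imply both (3) and the error bound. Part b thus gives, for the present algorithm, the rates of [1, Theorem 3.4] without assuming that $c_k$ is eventually constant. If $x^k\to x^*$, part b also holds for the unrestricted minimization rule of [1], since its proof uses $\alpha_k\le s$ only to keep the iterates near $x^*$. We do not claim parts a and c for that rule.

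### 3.4 The Sharpness Issue

The case without multipliers includes the following example from [19]:

$$\text{minimize } x_1+x_2-x_3\quad\text{subject to}\quad x_3\le4x_1,\ \ x_3\le4x_2,\ \ x_1,x_2\ge0,\ \ x_1x_2\le0 .$$

The origin has no multiplier, because $(1,1,4)$ is a descent direction that satisfies the linearized constraints. A nonzero critical direction satisfies $w_1,w_2\ge0$ and $w_1+w_2\le w_3\le4\min\{w_1,w_2\}$, so $w_1w_2>0$. The Fritz John multiplier supported on the last constraint therefore verifies (3), and parts a and c of Theorem 3.5 apply. The original method cannot attain a linear rate at such a point.

**Proposition 3.6** *Let $x^*$ be a feasible point of the NLP that has no multiplier. No sequence generated by the algorithm of [1, Section 3.3], with matrices in $\mathcal H$, converges R-linearly to $x^*$.*

**Proof** That algorithm minimizes $\nabla f(x^k)^Td+\frac12d^TH^kd+c_k\zeta$, where $\zeta\ge0$ bounds the violation of the linearized constraints. The multipliers of this subproblem sum to at most $c_k$. The update [1, (17)] therefore increases $c_k$ by at most a fixed constant, and $c_k=O(k)$.

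Suppose that $x^k\to x^*$ R-linearly. By Farkas' lemma and scaling, some $w$ satisfies the constraints linearized at $x^*$ and has $\nabla f(x^*)^Tw+\frac{\Gamma_0}2\|w\|^2<0$. Since $c_k\|x^k-x^*\|\to0$, inserting $w$ shows that the optimal value of the subproblem is eventually below a negative constant. So is $\nabla f(x^k)^Td^k+\frac{\gamma_0}2\|d^k\|^2$. Hence $\|d^k\|$ is eventually bounded above and away from zero.

As in Lemma 2.1, for $\phi=f+c_kP$ and $\alpha\in[0,1]$,

$$\phi(x^k+\alpha d^k)\le\phi(x^k)-\alpha(d^k)^TH^kd^k+O(c_k)\alpha^2\|d^k\|^2.$$

Each stepsize rule of [1] thus reduces $\phi$ by at least a positive constant times $1/c_k$. But the reduction is $O(c_k\|x^{k+1}-x^k\|)$, which tends to zero geometrically. This contradicts $c_k=O(k)$. □

Condition (3) cannot be weakened to quadratic growth on the feasible set alone. Consider minimizing $x_1+x_2^2$ subject to $x_1^2\le0$, with $H^k=I$, $c_0>2s$, and $x_2^0\ne0$. Then $x_2^{k+1}=(1-2\alpha_k\varepsilon_k)x_2^k\neq0$. The origin has no multiplier, so convergence to it forces $\varepsilon_k\to0$, by Theorem 3.4a. Hence $x_2^{k+1}/x_2^k\to1$, and the convergence is not R-linear.

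Analyticity in part c cannot be replaced by infinite differentiability. Consider minimizing $x$ subject to $-x\le0$ and $e^{-1/x^2}\sin^2(1/x)\le0$, with the last function extended by zero at $0$. Condition (3) holds at $0$ and at each point $1/(l\pi)$, $l\ge1$. By part a, each of these points is the limit of some generated sequence. No neighborhood of $0$ can therefore have the property in part c.

## 4 Conclusions

Under the quadratic growth condition (3), local linear convergence of penalty SQP requires neither a constraint qualification nor a Lagrange multiplier. One algorithm covers both the exact and the inexact penalty case, using first derivatives and one strongly convex subproblem per iteration. For twice continuously differentiable data, the guarantee requires a large initial penalty parameter and a nearby starting point. For analytic data, it holds for every sequence that eventually stays near the solution.

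When there is no multiplier, our constants come from an argument by contradiction, so the rate is not explicit. We also leave open whether, for nonanalytic data satisfying (3), every generated sequence that converges to $x^*$ does so R-linearly.

## References

[1] M. Anitescu, "On the Rate of Convergence of Sequential Quadratic Programming with Nondifferentiable Exact Penalty Function in the Presence of Constraint Degeneracy", Preprint ANL/MCS-P760-0699, Argonne National Laboratory, 1999.

[2] M. Anitescu, "Degenerate Nonlinear Programming with a Quadratic Growth Condition", *SIAM Journal on Optimization* 10 (2000), 1116–1135.

[3] M. Anitescu, "On Using the Elastic Mode in Nonlinear Programming Approaches to Mathematical Programs with Complementarity Constraints", *SIAM Journal on Optimization* 15 (2005), 1203–1236.

[4] J. Bochnak and S. Łojasiewicz, "A Converse of the Kuiper–Kuo Theorem", *Lecture Notes in Mathematics* 192 (1971), 254–261.

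[5] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[6] J. V. Burke and S.-P. Han, "A Robust Sequential Quadratic Programming Method", *Mathematical Programming* 43 (1989), 277–303.

[7] R. H. Byrd, F. E. Curtis, and J. Nocedal, "Infeasibility Detection and SQP Methods for Nonlinear Optimization", *SIAM Journal on Optimization* 20 (2010), 2281–2299.

[8] R. H. Byrd, G. López-Calva, and J. Nocedal, "A Line Search Exact Penalty Method Using Steering Rules", *Mathematical Programming* 133 (2012), 39–73.

[9] Y.-H. Dai, X.-W. Liu, and J. Sun, "A Primal-Dual Interior-Point Method Capable of Rapidly Detecting Infeasibility for Nonlinear Programs", arXiv:1807.02900, 2018.

[10] L. van den Dries and C. Miller, "Geometric Categories and O-Minimal Structures", *Duke Mathematical Journal* 84 (1996), 497–540.

[11] D. Drusvyatskiy and A. D. Ioffe, "Quadratic Growth and Critical Point Stability of Semi-Algebraic Functions", *Mathematical Programming* 153 (2015), 635–653.

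[12] D. Drusvyatskiy and A. S. Lewis, "Error Bounds, Quadratic Growth, and Linear Convergence of Proximal Methods", *Mathematics of Operations Research* 43 (2018), 919–948.

[13] D. Fernández and M. Solodov, "Stabilized Sequential Quadratic Programming for Optimization and a Stabilized Newton-Type Method for Variational Problems", *Mathematical Programming* 125 (2010), 47–73.

[14] R. Fletcher, S. Leyffer, D. Ralph, and S. Scholtes, "Local Convergence of SQP Methods for Mathematical Programs with Equilibrium Constraints", *SIAM Journal on Optimization* 17 (2006), 259–286.

[15] N. T. V. Hang and E. Sarabi, "Stabilized SQP Method for Convex Piecewise Linear-Quadratic Composite Optimization Problems", arXiv:2610.13741, 2026.

[16] Z. Jia and B. Grimmer, "First-Order Methods for Nonsmooth Nonconvex Functional Constrained Optimization with or without Slater Points", arXiv:2212.00927, 2022.

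[17] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal Speedup of Las Vegas Algorithms", *Information Processing Letters* 47 (1993), 173–180.

[18] S. M. Robinson, "Stability Theory for Systems of Inequalities, Part II: Differentiable Nonlinear Systems", *SIAM Journal on Numerical Analysis* 13 (1976), 497–513.

[19] H. Scheel and S. Scholtes, "Mathematical Programs with Complementarity Constraints: Stationarity, Optimality, and Sensitivity", *Mathematics of Operations Research* 25 (2000), 1–22.
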